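# COMPRESSING THE ACTION MAP FOR FRESH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-sensitive compression shrinks a forecast but keeps the whole action map. We determine how many bits of both must be stored when the quadratic objective arrives after compression. For bounded systems with $p$ outputs, $m$ actions and $d$ features, and regret tolerance $\epsilon\ge m/p$, the answer is

$$\Theta\Big(m\sqrt{p\,(m+\min\{d,m/\epsilon\})/\epsilon}+md/\epsilon\Big).$$

With a single feature the controller has only $m$ coefficients, yet order $m^{3/2}\sqrt{p/\epsilon}$ bits are necessary. An optimal code stores a simulated noisy calibration and subtracts its Gram bias at deployment. A stored model deployed by certainty equivalence cannot match this: its optimal size is $\Theta(pm\log(1/\epsilon)+md/\epsilon)$. Both lower bounds allow the compressor to know the system and the task distribution exactly. The results concern open-loop decisions and worst-case description length.

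## 1 INTRODUCTION

A model kept for decision making need only retain what later decisions will use. Value equivalence and task-weighted compression develop this idea (Grimm et al., 2020; Cheng et al., 2021; Arumugam & Van Roy, 2022). Anonymous (2027) studies it with learned actuation and with objectives revealed after encoding. There the forecast has low rank, while all $pm$ coefficients of the action map are retained. We ask about that remaining cost: *how much of the action map must be remembered to act well on an objective not yet revealed?*

Two answers suggest themselves. A fixed objective depends on the action map only through a few moments, including an $m\times m$ Hessian. A fresh objective can weight any output direction, so perhaps all $pm$ entries matter. At fixed accuracy and $d\le m$, the correct answer is the geometric mean of $m^2$ and $pm$.

The closest earlier results concern a single number. Describing a unit vector $v\in\mathbb R^p$ well enough to estimate a later bounded quadratic form $v^\top Qv$ to constant accuracy takes $\Theta(\sqrt p)$ bits (Raz, 1999; Gavinsky et al., 2007; Gosset & Smolin, 2019). Paying this once per action would give $m\sqrt p$. We prove that a decision costs a further factor $\sqrt m$.

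There are three contributions. The first is a lower bound that is sharp in all four parameters. The second is a matching code, which adapts standard sketching and bias correction. The third is a sharp bound for plug-in deployment, showing that the forecast interface can waste an unbounded factor in memory.

## 2 DECISION LOSS, FRESH TASKS, AND MEMORY

We use the fresh-task model of Anonymous (2027). Features $x\in\mathbb R^d$ satisfy $\mathbb Exx^\top=I$, and an action $u\in\mathbb R^m$ produces the output $Dx+Bu\in\mathbb R^p$. A task with output transform $S$ has weight $Q=S^\top S$ and cost

$$(Dx+Bu)^\top Q(Dx+Bu)+\|u\|^2.$$

Systems and tasks are *admissible* when

$$\|D\|_{\rm F}\le1,\qquad \|B\|_{\rm op}\le1,\qquad 0\preceq Q\preceq I.$$

Doing nothing therefore costs at most one in expectation. Put

$$H_Q=I+B^\top QB,\qquad A_Q=B^\top QD,\qquad T_Q=H_Q^{-1}A_Q.$$

The controller $u=-Tx$ has regret

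$$\mathcal R_Q(T)=\|H_Q^{1/2}(T-T_Q)\|_{\rm F}^2. \tag{1}$$

We use $I\preceq H_Q\preceq2I$ and $\|T_Q\|_{\rm F}\le1$ throughout.

An *$M$-bit head* is a measurable map $\Gamma(w,Q)\in\mathbb R^{m\times d}$, where $w\in\{0,1\}^M$ is the stored word. It is *$\epsilon$-sufficient* if, for every admissible system and every law $\mathcal T$ on admissible tasks, some word satisfies

$$\mathbb E_{Q\sim\mathcal T}\,\mathcal R_Q(\Gamma(w,Q))\le\epsilon. \tag{2}$$

Let $\mathsf M$ be the smallest $M$ for which such a head exists. All implied constants are absolute, and $\epsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 1 (Memory for fresh objectives).** *Let $\epsilon\le\epsilon_0$, $p\ge m/\epsilon$ and $r=\min\{d,m/\epsilon\}$. Then*

$$\mathsf M\asymp m\sqrt{\frac{p(m+r)}{\epsilon}}+\frac{md}{\epsilon}. \tag{3}$$

At $p=m/\epsilon$ the first term is already at least $pm$. The hypothesis thus describes the many-output range, where fewer bits than action-map entries can suffice.

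**What the word counts.** The head is an architecture, and the word holds everything fitted: encoder, forecast, action map, policy bank, and any information about the task law. Definition (2) allows the word to be chosen with exact knowledge of $(D,B,\mathcal T)$. The lower bounds therefore also cover fitting from noisy calibration data and sampled tasks.

## 3 STORE A NOISY CALIBRATION, THEN REMOVE ITS BIAS

Given $\theta\in\mathbb R^N$ with $\|\theta\|\le1$, put $\bar\theta=(\theta,\sqrt{1-\|\theta\|^2})$. Draw standard Gaussian vectors $g_1,\dots,g_\kappa\in\mathbb R^{N+1}$ and store the $\kappa$ signs of $\langle g_t,\bar\theta\rangle$. Decode $\theta$ as the first $N$ coordinates of

$$\frac{\sqrt{\pi/2}}{\kappa}\sum_{t=1}^\kappa\operatorname{sign}\langle g_t,\bar\theta\rangle\,g_t. \tag{4}$$

This is the usual one-bit estimator (Plan & Vershynin, 2013). Apply it independently to $D$ and to $B/\sqrt m$, and call the decoded forecast and rescaled action map $\widehat D$ and $C$. Put $s^2=\pi/(2\kappa)$ and $b^2=ms^2$. When the task arrives, compute

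$$\bar H=I+C^\top QC-b^2\operatorname{tr}(Q)I,\qquad \widehat T=\widetilde H^{-1}C^\top Q\widehat D, \tag{5}$$

where $\widetilde H$ is $\bar H$ with eigenvalues below one raised to one.

**Proposition 2 (Signs simulate learned actuation).** *The decoded matrices can be written as*

$$\widehat D=(1+\zeta_D)D+sG_D,\qquad C=(1+\zeta_B)B+bG_B, \tag{6}$$

*where $G_D,G_B$ are independent standard Gaussian matrices and $\mathbb E\zeta_D^4+\mathbb E\zeta_B^4\lesssim\kappa^{-2}$. For $\kappa\ge m^2$ and each admissible task,*

$$\mathbb E\,\mathcal R_Q(\widehat T)\lesssim\frac{m(m+d)}{\kappa}+\frac{m^2(m+d)\|Q\|_{\rm F}^2}{\kappa^2}. \tag{7}$$

Up to two scalar gains, (6) is the calibration model of Anonymous (2027). Controller (5) is a task-weighted form of that paper's debiased comparator; see also Loh & Wainwright (2012). The second term of (7) comes from products of noise. Such products form the remainder in that paper's certificate, whereas here they determine the optimal memory.

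Appendix A.3 removes the randomness and reduces to $O(m/\epsilon)$ features. This gives the upper bound in (3). Fitting needs no sampled tasks if regret is averaged over a random choice of word.

## 4 WHAT A SHORT DESCRIPTION CANNOT RETAIN

### 4.1 A LOWER BOUND FOR EVERY HEAD

A hard task hides a weak coupling between two output directions inside a Gaussian matrix. For $0<\rho<1$, a unit vector $v\in\mathbb R^n$, $z\in\mathbb R^n$ and $G\in\mathbb R^{n\times n}$, define

$$\Phi_{v,z}(G)=G+v\Big(\rho z-\big(1-\sqrt{1-\rho^2}\big)G^\top v\Big)^\top. \tag{8}$$

This replaces $G^\top v$ by $\sqrt{1-\rho^2}\,G^\top v+\rho z$ and preserves $G^\top v'$ for $v'\perp v$. If $G$ and $z$ are independent and standard Gaussian, the result is again standard Gaussian. Mutual information is measured in nats.

**Lemma 3 (Hidden coupling).** *Let $(U,v,z,w)$ be random, with $w$ taking finitely many values. Given $U$, let $v$ be uniform on the unit sphere of a subspace of dimension at least $n/2$, and let $z\sim N(0,I_n)$ be independent of $v$. Suppose that*

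$$I(w;v\mid U)\le\alpha,\qquad I(w;z\mid U,v)\le\beta,\qquad\alpha\ge\beta\ge1.$$

*Let $G$ be standard Gaussian and independent of all these variables. If an event $\mathcal E$ and a number $k\ge1$ satisfy*

$$\Pr\{(U,w,\Phi_{v,z}(G))\in\mathcal E\}\ge0.9,\qquad\Pr\{(U,w,G)\in\mathcal E\}\le2^{-k},$$

*then $\rho^2\alpha\beta\gtrsim kn$.*

In the main application, the task demands one action and couples its side effect to a random combination of the others. A good controller must compensate along that combination, which reveals order $m$ bits. An $M$-bit word has only $O(M/m)$ information about either coupled direction. Taking $\rho^2\asymp\epsilon$ gives $\epsilon(M/m)^2\gtrsim mp$. Appendix A.6 proves this, and Appendix A.7 obtains the dependence on features.

For $d=1$, the extra factor $\sqrt m$ comes from the Hessian. The gradient $A_Q$ alone can be estimated to mean squared error $\epsilon$ with $O(m\sqrt{p/\epsilon}+m^2/\epsilon)$ bits, by (13) below.

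### 4.2 THE PRICE OF PLUG-IN DEPLOYMENT

Call a head *plug-in* if each word names a forecast $F_w\in\mathbb R^{p\times d}$ and an action map $C_w\in\mathbb R^{p\times m}$, deployed as

$$\Gamma(w,Q)=(I+C_w^\top QC_w)^{-1}C_w^\top QF_w. \tag{9}$$

These matrices may have any rank or norm, and may be deliberately biased to improve decisions. Let $\mathsf M_{\rm plug}$ be the least memory of an $\epsilon$-sufficient plug-in head.

**Theorem 4 (Memory of a forecast interface).** *For $\epsilon\le\epsilon_0$ and $p\ge m/\epsilon$,*

$$\mathsf M_{\rm plug}\asymp pm\log\frac1\epsilon+\frac{md}{\epsilon}. \tag{10}$$

The proof uses six tasks per action. Good decisions on them force the stored column space to nearly contain that action's true output direction. For $d\le m$, the two theorems give

$$\mathsf M_{\rm plug}/\mathsf M\asymp\sqrt{p\epsilon/m}\,\log(1/\epsilon).$$

No choice of fitting objective removes this factor while deployment has the form (9).

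## 5 INTERPRETATION AND LIMITATIONS

**The task law is part of what is fitted.** The laws behind the $p$-dependent lower bounds depend on the system. If one law is built into the head at no charge, polynomial dependence on $p$ disappears. This parallels distribution-dependent learning of quantum states (Aaronson, 2007).

**Proposition 5 (A built-in task law).** *For each fixed $\mathcal T$ and $\epsilon\le1$, a plug-in head depending on $\mathcal T$ satisfies (2) for all admissible systems with $O\big(m^2(m+d)\epsilon^{-1}\log(2p(m+d))\big)$ bits.*

We do not claim that this auxiliary bound is sharp.

**Scope.** Memory here means system-dependent description length. Our head also contains a fixed table of polynomial size, shared by all systems and not counted. Regret is averaged over tasks and need not be small on a task chosen after seeing the word. Sharp dependence on a growing actuator gain, action constraints, and feedback are not treated. We report no experiments.

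**Conclusion.** With many outputs, fresh objectives can be served by far fewer bits than the action map has entries. Simulated calibration followed by bias correction attains the optimal order. Plug-in deployment requires memory proportional to the full action map.

## A PROOFS AND CONSTRUCTIONS

A *random frame* is a uniformly distributed matrix with orthonormal columns. Unused outputs, actions and features are padded with zeros.

### A.1 STANDARD FACTS

**Gaussian matrices.** For a standard Gaussian $n\times k$ matrix $G$ with $k\le n$, all singular values lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. For $0\preceq Q\preceq I$, Bernstein's inequality on a $1/4$-net of the sphere gives

$$\mathbb E\|G^\top QG-\operatorname{tr}(Q)I\|_{\rm op}^2\lesssim k\|Q\|_{\rm F}^2+k^2.$$

See Vershynin (2018) for these tools.

**Sudakov inequalities.** If $N$ vectors $v_i$ are pairwise $\delta$-separated in Euclidean norm and $g$ is standard Gaussian, then $\delta\sqrt{\log N}\lesssim\mathbb E\max_i\langle g,v_i\rangle$. Dually, for any norm, the Euclidean unit ball has a $\delta$-cover in that norm of log-size $O\big((\mathbb E\|g\|)^2/\delta^2\big)$ (Ledoux & Talagrand, 1991, Section 3.3).

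**Hypercontractivity.** In dimension $\nu$, for $|t|<1$, let

$$\Lambda_t(z,z')=(1-t^2)^{-\nu/2}\exp\frac{2t\langle z,z'\rangle-t^2\|z\|^2-t^2\|z'\|^2}{2(1-t^2)}.$$

This is the density of a $t$-correlated standard Gaussian pair relative to an independent pair. Composing these kernels multiplies their correlations. Nelson's (1973) inequality states that, for independent standard Gaussian $z,z'$,

$$\mathbb E[f(z)f'(z')\Lambda_t(z,z')]\le\|f\|_{1+|t|}\|f'\|_{1+|t|}.$$

If $0\le f,f'\le e^\alpha$ with $\alpha\ge0$, and both functions have mean at most one, it follows that

$$\mathbb E[f(z)f'(z')\Lambda_t(z,z')]\le e^{2|t|\alpha}. \tag{11}$$

**Spherical caps.** Let $a$ be uniform on the unit sphere of a $k$-dimensional subspace. For any fixed point $a_0$ and $0<\delta<1$,

$$\Pr\{\|a-a_0\|\le\delta\}\le\tfrac12\delta^{k-1}. \tag{12}$$

Indeed, after projecting $a_0$ onto the subspace, the event requires an acute angle with sine at most $\delta$. For $k\ge2$, that sine has density proportional to $y^{k-2}(1-y^2)^{-1/2}$ on the hemisphere. Substituting $y=\delta y'$ proves (12). The case $k=1$ is immediate.

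### A.2 PROOF OF PROPOSITION 2

The components of $g_t$ orthogonal to $\bar\theta$ are independent of the signs. The orthogonal part of (4) is therefore isotropic Gaussian with variance $s^2$. Its coefficient along $\bar\theta$ is

$$\xi=\frac{\sqrt{\pi/2}}\kappa\sum_t|\langle g_t,\bar\theta\rangle|,\qquad\mathbb E\xi=1,\quad\mathbb E(\xi-1)^4\lesssim\kappa^{-2}.$$

Add and subtract $sg_0\bar\theta$ for an independent $g_0\sim N(0,1)$. This proves (6) with $\zeta=\xi-1-sg_0$.

Direct calculation gives

$$\mathbb E\|B^\top QG_D\|_{\rm F}^2\le md,\quad\mathbb E\|G_B^\top QD\|_{\rm F}^2\le m,\quad\mathbb E\|G_B^\top QG_D\|_{\rm F}^2=md\|Q\|_{\rm F}^2.$$

Also $\mathbb E\|B^\top QG_B\|_{\rm op}^4\lesssim m^2$, because $QB$ is a contraction of rank at most $m$. Expand the products in (5), handling the gains by Cauchy–Schwarz and Gaussian fourth moments:

$$\mathbb E\|C^\top Q\widehat D-A_Q\|_{\rm F}^2\lesssim\kappa^{-1}+s^2md+b^2m+b^2s^2md\|Q\|_{\rm F}^2, \tag{13}$$

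$$\mathbb E\|\bar H-H_Q\|_{\rm op}^2\lesssim\kappa^{-1}+b^2m+b^4\big(m\|Q\|_{\rm F}^2+m^2\big). \tag{14}$$

Since $H_Q\succeq I$, clipping changes $\bar H$ by at most $\|\bar H-H_Q\|_{\rm op}$ in operator norm. Moreover,

$$\widehat T-T_Q=\widetilde H^{-1}\big[C^\top Q\widehat D-A_Q-(\widetilde H-H_Q)T_Q\big].$$

Hence $\|\widehat T-T_Q\|_{\rm F}\le\|C^\top Q\widehat D-A_Q\|_{\rm F}+2\|\bar H-H_Q\|_{\rm op}$. Substituting $s,b$ and using $\kappa\ge m^2$ proves (7). □

### A.3 THE UPPER BOUNDS IN THEOREMS 1 AND 4

**A fixed head.** We use Newman's (1991) sampling argument. Here "polynomial" means polynomial in $p,m,d,1/\epsilon$. Since $\|Q\|_{\rm F}^2\le p$, we can choose

$$\kappa\asymp m(m+d)/\epsilon+m\sqrt{p(m+d)/\epsilon} \tag{15}$$

so that expected regret is at most $\epsilon/8$. Call the collection of Gaussian sketching vectors a seed. Condition on its squared norm being at most twice its mean. This event has probability at least one half, so expected regret remains at most $\epsilon/4$ for every system and task.

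For such a seed and any fixed signs, $C$ and $\widehat D$ have polynomial norm. Clipping is a Frobenius projection, and inversion is 1-Lipschitz on $\{H\succeq I\}$. Regret is thus polynomially bounded and polynomially Lipschitz in $(D,B,Q)$. Take nets of admissible systems and tasks such that rounding both changes regret by at most $\epsilon/2$. Their log-cardinalities are polynomial.

Hoeffding's inequality and a union bound give a polynomial list of seeds whose average regret is at most $\epsilon/2$ at every pair of net points. Store a uniformly chosen list index and the signs of the rounded system. For each task, regret averaged over the index is at most $\epsilon$. Hence for each law, some index satisfies (2). The word has $2\kappa+O(\log(pmd/\epsilon))=O(\kappa)$ bits.

**Many features.** Put $k=\lceil8m/\epsilon\rceil$. If $d\le k$, (15) is the required bound, since $m^2/\epsilon\le m\sqrt{pm/\epsilon}$.

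If $d>k$, singular-value truncation gives $D=U_kE+R$ with

$$E\in\mathbb R^{k\times d},\quad\|U_k\|_{\rm op}\le1,\quad\|E\|_{\rm F}\le1,\quad\|R\|_{\rm op}\le k^{-1/2}.$$

By dual Sudakov, $O(kd)$ bits specify $E'$ with $\|E-E'\|_{\rm op}\le k^{-1/2}$. From $E'$, choose $V\in\mathbb R^{d\times k}$ with orthonormal columns whose span contains its rows. Then $\|D(I-VV^\top)\|_{\rm op}\le2k^{-1/2}$.

Encode $(DV,B)$ at tolerance $\epsilon/2$ and multiply its controller by $V^\top$. By orthogonality in (1), the additional regret is

$$\|H_Q^{-1/2}B^\top QD(I-VV^\top)\|_{\rm F}^2\le4m/k\le\epsilon/2.$$

Adding $O(kd)$ to (15), with $k$ in place of $d$, proves the upper bound in (3).

**Plug-in heads.** By the volume bound for nets, $O(pm\log(1/\epsilon))$ bits specify a contraction $C$ with $\|C-B\|_{\rm op}\le\sqrt\epsilon/12$. The resolvent identity shows that replacing $B$ by $C$ moves $T_Q$ by at most $3\|C-B\|_{\rm op}$ in Frobenius norm.

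Take $F=\widehat D$ from (6). Since $\mathbb E\|C^\top Q(\widehat D-D)\|_{\rm F}^2\lesssim md/\kappa$, it suffices to use $\kappa=O(md/\epsilon)$ signs. Fixing a list of seeds as above proves the upper bound in (10). □

### A.4 A COUNTING BOUND

Put $N=\lfloor1/(36\epsilon)\rfloor$. Use $N+1$ output blocks of size $m$, with

$$B=(I;0;\dots;0),\qquad D=(0;D_1;\dots;D_N),$$

where the $D_j$ have entries $\pm(Nmd)^{-1/2}$. Task $j$, chosen uniformly, has weight $\frac12\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$ on blocks $0$ and $j$. Its optimal controller is $D_j/3$.

A word satisfying (2) obeys $\sum_j\|3\Gamma(w,Q_j)-D_j\|_{\rm F}^2\le9N\epsilon\le1/4$. It therefore gets at least three quarters of the signs right. A Hamming ball of relative radius $1/4$ has at most $2^{5Nmd/6}$ points. Every sufficient head consequently has

$$M\ge Nmd/6\gtrsim md/\epsilon. \tag{16}$$

In particular, $M\ge md$ when $\epsilon_0$ is small.

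### A.5 PROOF OF LEMMA 3

**Overlap on a sphere.** Let $0\le f\le e^\alpha$ have integral at most one under uniform probability measure on the unit sphere of $\mathbb R^\nu$. We claim that, for $\theta\ge0$,

$$\iint e^{\theta|\langle v,v'\rangle|}f(v)f(v')\,dv\,dv'\le2^{1/8}\exp\frac{4\theta\alpha+32\theta^2}{\nu}. \tag{17}$$

Apply (11) to $z\mapsto f(z/\|z\|)$. Gaussian radii are independent of directions, and their mean $\mu$ satisfies $\mu^2\ge\nu/2$. By Jensen's inequality, the average of $\Lambda_t$ over the two radii is at least

$$\exp\frac{t\mu^2\langle v,v'\rangle-t^2\nu}{1-t^2}.$$

For any real $\theta$, choose $t\in(-1,1)$ with $t\mu^2/(1-t^2)=\theta$. Then $|t|\le|t|/(1-t^2)\le2|\theta|/\nu$, so

$$\iint e^{\theta\langle v,v'\rangle}f(v)f(v')\,dv\,dv'\le\exp\frac{4|\theta|\alpha+4\theta^2}{\nu}.$$

Add the bounds at $8\theta$ and $-8\theta$, and apply Hölder's inequality with exponent eight. This proves (17).

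**Truncating the posterior.** Given $(U,w)$, write the density of $(v,z)$ relative to its law given $U$ as $f(v)g(z\mid v)$. Then $\mathbb E\log f\le\alpha$ and $\mathbb E\log g\le\beta$. Since $y\log y\ge-1/e$, the positive parts of these logarithms have means at most $2\alpha$ and $2\beta$.

Put $\alpha'=80\alpha$ and $\beta'=80\beta$, and set

$$\tilde f=f\,\mathbf 1\{f\le e^{\alpha'}\},\qquad\tilde g=g\,\mathbf 1\{g\le e^{\beta'}\}.$$

By Markov's inequality, the total discarded probability is at most $1/20$.

**A second moment.** Given $(v,z)$, the matrix $\Phi_{v,z}(G)$ has density $W\mapsto\Lambda_\rho(W^\top v,z)$ relative to standard Gaussian measure. Given $(U,w)$, the retained part of its law therefore has density

$$L(W)=\iint\Lambda_\rho(W^\top v,z)\,\tilde f(v)\tilde g(z\mid v)\,d\gamma(z)\,dv,$$

where $\gamma=N(0,I_n)$. The vectors $G^\top v$ and $G^\top v'$ have correlation $\langle v,v'\rangle$. Composing the three Gaussian channels gives

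$$\mathbb E_G\big[\Lambda_\rho(G^\top v,z)\Lambda_\rho(G^\top v',z')\big]=\Lambda_{\rho^2\langle v,v'\rangle}(z,z').$$

Apply (11) in $(z,z')$ for each fixed $(v,v')$, and then apply (17):

$$\mathbb E_GL(G)^2\le\iint e^{2\rho^2\beta'|\langle v,v'\rangle|}\tilde f(v)\tilde f(v')\,dv\,dv'\le2^{1/8}\exp\frac{272\rho^2\alpha'\beta'}{n}.$$

The last step uses $\nu\ge n/2$ and $\rho^2\beta'\le\alpha'$. Finally, Cauchy–Schwarz yields

$$0.85^2\le\big(\mathbb E[\mathbf 1_{\mathcal E}(U,w,G)L(G)]\big)^2\le2^{-k+1/8}\exp\frac{272\rho^2\alpha'\beta'}{n}.$$

For $k\ge1$ we have $0.85^2\,2^{k-1/8}\ge e^{k/4}$, which proves the lemma. □

### A.6 ONE FEATURE AND A HIDDEN SIDE EFFECT

**Common setup.** Here and in Appendix A.7, fix an $\epsilon$-sufficient $M$-bit head. Put $n=\lfloor p/3\rfloor$ and

$$Q(W)=\frac12\begin{bmatrix}I&W/(3\sqrt n)\\W^\top/(3\sqrt n)&I\end{bmatrix}.$$

This is admissible when $\|W\|_{\rm op}\le3\sqrt n$. We first choose a large absolute constant $\lambda$, and then take $\epsilon_0$ small in terms of $\lambda$.

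The system is built from a random frame $X$, with columns $x_i$, and an independent standard Gaussian matrix $Y$. Its task law is the conditional law of the constructed task given $(X,Y)$, with inadmissible tasks replaced by zero. Let $w=w(X,Y)$ be the first word satisfying (2), or a fixed word if the system is inadmissible. In both constructions $W$ is marginally standard Gaussian, and inadmissibility has probability $O(e^{-cn})$ for an absolute $c>0$. This is at most $0.01$ for small $\epsilon_0$.

We need two information bounds. For any conditioning variable $U_0$, the chain rule gives

$$\sum_iI(w;x_i\mid U_0,x_1,\dots,x_{i-1})\le M. \tag{18}$$

Next, suppose that given $U_0$ the restriction of $Y$ to a $k$-dimensional subspace is standard Gaussian. Suppose also that $a$ is conditionally uniform on its unit sphere and independent of $(X,Y)$. Then

$$I(w;Ya\mid U_0,a)\le M/k. \tag{19}$$

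To prove this, extend $a$ to a uniformly random orthonormal basis of the subspace. Given the basis, its $k$ images under $Y$ are independent. Their separate mutual informations with $w$ thus sum to at most the entropy of $w$. By symmetry each equals the left side of (19).

**The system and tasks.** Let $m\ge2$, $k=\lfloor m/2\rfloor$ and $\rho=\lambda\sqrt\epsilon$. Both $X$ and $Y$ are $n\times k$. Use output blocks of sizes $1,k,n,n$, and two action blocks of size $k$:

$$D=\begin{bmatrix}1\\0\\0\\0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\I/\sqrt2&0\\X/\sqrt2&0\\0&Y/(2\sqrt n)\end{bmatrix}.$$

Independently draw a uniform index $i\le k$, a uniform unit vector $a\in\mathbb R^k$, and a standard Gaussian $G$. Set

$$q=(1,e_i)/\sqrt2,\qquad W=\Phi_{x_i,Ya}(G),\qquad Q=qq^\top\oplus Q(W).$$

Then $A_Q=(e_i/(2\sqrt2);0)$, and the blocks of $H_Q$ are

$$H_{11}=\tfrac54I+\tfrac14e_ie_i^\top,\qquad H_{12}=\frac{X^\top WY}{12\sqrt2\,n},\qquad H_{22}=I+\frac{Y^\top Y}{8n}.$$

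**The controller reveals $a$.** By (8), $X^\top WY=\rho e_ia^\top Y^\top Y+JX^\top GY$ for a diagonal contraction $J$. Given $(X,Y)$, the matrix $X^\top GY$ is distributed as a standard Gaussian $k\times k$ matrix times $(Y^\top Y)^{1/2}$. Since $k/n=O(\epsilon)$, with probability at least $0.99$,

$$H_{12}=\frac{\rho}{12\sqrt2}e_ia^\top+O(\sqrt\epsilon),\qquad H_{22}=\tfrac98I+O(\sqrt\epsilon)$$

in operator norm. On the admissible event, the normal equations for $T_Q=(T_1;T_2)$ now give

$$T_1=\frac{e_i}{3\sqrt2}+O(\rho),\qquad T_2=-H_{22}^{-1}H_{12}^\top T_1=-\frac{\rho}{81}a+O(\rho^2+\sqrt\epsilon).$$

By Markov's inequality, the head's error is at most $10\sqrt\epsilon$ outside a further event of probability $0.01$. Let $\widehat a$ be $-81/\rho$ times the head's estimate of $T_2$. With probability at least $0.9$,

$$\|\widehat a-a\|\le O(\lambda\sqrt\epsilon+1/\lambda)\le1/2.$$

**Applying the lemma.** Take $U=(i,x_1,\dots,x_{i-1},a)$, $v=x_i$ and $z=Ya$. Bounds (18) and (19) allow $\alpha=\beta=M/k$, which is at least one by (16).

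Let $\mathcal E$ be the event $\|\widehat a-a\|\le1/2$. If $G$ replaces $W$, then $\widehat a$ is a function of $(w,i,G)$ and is independent of $a$. By (12), $\mathcal E$ then has probability at most $2^{-k}$. Lemma 3 gives $\epsilon(M/k)^2\gtrsim kn$, so

$$M\gtrsim m\sqrt{pm/\epsilon}\qquad(m\ge2). \tag{20}$$

### A.7 MANY FEATURES AND THE END OF THE PROOF OF THEOREM 1

Suppose $d\ge m$. Keep $d_0=\min\{d,\lfloor m/(4\lambda^2\epsilon)\rfloor\}$ features, so that $m\le d_0\asymp r$. Put

$$\rho=\lambda\sqrt{\epsilon d_0/m}\le\tfrac12,\qquad h=\lceil m/2\rceil.$$

Let $X$ be $n\times m$ and $Y$ be $n\times d_0$. Take $B=(X;0)$ and $D=(0;Y/\sqrt{2nd_0})$.

One coupling would carry too little of the total regret, so we plant $h$ of them. Independently draw a uniform permutation $\pi$ of the actions, a uniform $t\in\{h,\dots,m\}$, and a random frame $a_1,\dots,a_h$ in $\mathbb R^{d_0}$. Put $j_\ell=\pi(\ell)$ for $\ell<h$ and $j_h=\pi(t)$. Obtain $W$ by applying all the maps $\Phi_{x_{j_\ell},Ya_\ell}$ to an independent standard Gaussian $G$. These maps commute because the $x_{j_\ell}$ are orthogonal.

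The task $Q=Q(W)$ has $H_Q=\frac32I$ and

$$9\sqrt{2d_0}\;T_Q^\top e_{j_h}=\rho\,\frac{Y^\top Ya_h}{n}+\sqrt{1-\rho^2}\,\frac{Y^\top G^\top x_{j_h}}{n}.$$

The right side has mean squared distance $O(d_0/n)=O(\epsilon d_0/m)$ from $\rho a_h$.

The pairs $(j_\ell,a_\ell)$ are exchangeable and independent of $(X,Y,G)$, and $W$ is symmetric in them. The head's expected squared error in row $j_h$, restricted to the admissible event, is therefore at most $\epsilon/h$. Consequently

$$\widehat a=9\sqrt{2d_0}\;\Gamma(w,Q)^\top e_{j_h}/\rho,$$

restricted to the retained features, has expected squared error $O(\lambda^{-2})$ on that event. For large $\lambda$, $\|\widehat a-a_h\|\le1/2$ with probability at least $0.9$.

Apply Lemma 3 with $v=x_{j_h}$, $z=Ya_h$ and

$$U=\big(\pi,\ t,\ x_{\pi(1)},\dots,x_{\pi(t-1)},\ a_1,\dots,a_h,\ Ya_1,\dots,Ya_{h-1}\big).$$

Given $U$, the pair $(v,z)$ has the required law. Averaging (18) over $t$, in the order $\pi$, allows $\alpha=2M/m$. Apply (19) on the orthogonal complement of $a_1,\dots,a_{h-1}$, which has dimension $k=d_0-h+1\ge d_0/2$. This allows $\beta=2M/d_0$, and $\alpha\ge\beta\ge1$ by (16).

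The first $h-1$ couplings are determined by the part of $U$ other than $a_h$. Thus $\widehat a$ is a function of that part, $w$, and $\Phi_{v,z}(G)$. Replace the last argument by $G$ and condition on $(X,Y,G,\pi,t,a_1,\dots,a_{h-1})$. Now $\widehat a$ is fixed, while $a_h$ is uniform on the unit sphere of a $k$-dimensional subspace. By (12), the success probability is at most $2^{-k}$. The lemma gives

$$\frac{\epsilon d_0}{m}\cdot\frac Mm\cdot\frac M{d_0}\gtrsim d_0n,\qquad\text{hence}\qquad M\gtrsim m\sqrt{pr/\epsilon}. \tag{21}$$

If $d\ge m$, then $m+r\le2r$ and (21) gives the first term of (3). If $d<m$, then $m\ge2$ and (20) gives it. Together with (16), this proves Theorem 1. □

### A.8 THE LOWER BOUND IN THEOREM 4

By (16), it suffices to prove $M\gtrsim pm\log(1/\epsilon)$ with one active feature. Let $D=e_0$ be a fixed unit output. Let $B=X$ be any frame of $m$ columns in $e_0^\perp$.

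**Six tasks per action.** For action $i$, put

$$q_1=\frac{3e_0+4x_i}{5},\qquad q_2=\frac{4e_0-3x_i}{5},\qquad P=I-q_1q_1^\top-q_2q_2^\top.$$

For $j=1,2$, use the three tasks $q_jq_j^\top$, $\frac12q_jq_j^\top$ and $q_jq_j^\top+P$. Their optimal controllers are, respectively,

$$\tau_je_i,\qquad\frac{1+\gamma_j^2}{2+\gamma_j^2}\,\tau_je_i,\qquad\tau_je_i,$$

where $(\gamma_1,\gamma_2)=(4/5,3/5)$ and $(\tau_1,\tau_2)=(12/41,-12/34)$.

Let $\mathcal T$ be uniform on these $6m$ tasks, and let $(F,C)$ be named by a word satisfying (2). Only the active column of $F$ is used below. For at least half of the actions, all six controller errors are at most $\eta=\sqrt{12\epsilon}$. Fix such an action.

**Recovering its output direction.** Put $c_j=C^\top q_j$ and $f_j=q_j^\top F$. The first two plug-in controllers are

$$t_j=\frac{f_jc_j}{1+\|c_j\|^2},\qquad t_j'=\frac{f_jc_j}{2+\|c_j\|^2}.$$

The ratio of their norms gives $\|c_j\|=\gamma_j+O(\eta)$. Their direction then gives $c_j=\pm\gamma_je_i+O(\eta)$.

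The normal equation for the third controller $t_j''$ reads

$$C^\top P(Ct_j''-F)=(I+c_jc_j^\top)(t_j-t_j'')=O(\eta).$$

Subtracting the equations for $j=1,2$ eliminates $F$. With $u=(t_1''-t_2'')/(\tau_1-\tau_2)=e_i+O(\eta)$, we obtain $\|PCu\|^2=O(\eta)$. Since $x_i=\frac45q_1-\frac35q_2$, every choice of the two signs gives

$$|x_i^\top Cu|\ge\tfrac{16}{25}-\tfrac9{25}-O(\eta)\ge\tfrac14.$$

Now $(I-e_0e_0^\top)Cu=(x_i^\top Cu)x_i+PCu$. Hence $x_i$ lies within $\delta=c_0\epsilon^{1/4}$ of the column space $E_w$ of $(I-e_0e_0^\top)C$, for an absolute $c_0$. This space depends only on the word and has dimension at most $m$.

**Counting words.** Draw $X$ uniformly, and fix a word. The unit ball of $E_w$ has a $\delta$-net of size at most $(3/\delta)^m$. Conditional on any other columns, a column of $X$ is uniform on the unit sphere of a subspace of dimension at least $p-m$. By (12), it lies within $\delta$ of $E_w$ with conditional probability at most

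$$(3/\delta)^m(2\delta)^{p-m-1}\le\delta^{p/2},$$

using $m\le\epsilon p$ and small $\epsilon_0$. Every frame has some word for which at least half its columns are this close. A union bound over words and subsets of columns gives

$$1\le2^M\,2^m\,\delta^{pm/4}.$$

Thus $M\gtrsim pm\log(1/\epsilon)$. □

### A.9 PROOF OF PROPOSITION 5

Put $\Theta=[D,B]$ and $k=m+d$, so that $\|\Theta\|_{\rm F}^2\le m+1$. Measure the distance between systems by the $L^2(\mathcal T)$ Frobenius distance between their maps $Q\mapsto\Theta^\top Q\Theta$.

Suppose $N$ systems are pairwise more than $\sqrt\epsilon/3$ apart. By the law of large numbers, some finite list $Q_1,\dots,Q_K$ preserves this separation in empirical norm. For independent standard Gaussian $k\times k$ matrices $G_i$, Sudakov's inequality gives

$$\sqrt{\epsilon\log N}\lesssim\frac1{\sqrt K}\,\mathbb E\sup_\Theta\sum_i\langle G_i,\Theta^\top Q_i\Theta\rangle\le\frac{m+1}{\sqrt K}\,\mathbb E\Big\|\sum_iG_i\otimes Q_i\Big\|_{\rm op}.$$

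An $n\times n$ Gaussian series $Z$ with $\mathbb EZZ^\top\preceq\sigma^2I$ and $\mathbb EZ^\top Z\preceq\sigma^2I$ satisfies $\mathbb E\|Z\|_{\rm op}\le\sigma\sqrt{2\log(2n)}$ (Tropp, 2015, Theorem 4.1.1). Here we may take $\sigma^2=kK$ and $n=pk$. Therefore $\log N\lesssim m^2k\log(2pk)/\epsilon$.

Use a maximal separated set as the plug-in codebook. For any two admissible systems, the normal equations give

$$\|T_Q-T'_Q\|_{\rm F}\le2\|\Theta^\top Q\Theta-\Theta'^\top Q\Theta'\|_{\rm F}.$$

The nearest codeword thus has mean regret at most $8\epsilon/9$. □

## B RELATED WORK AND SOURCES OF THE METHODS

**Scalar quadratic forms.** Raz (1999) gave the $O(\sqrt p)$ one-way protocol for the vector-in-subspace problem. The matching lower bound follows from Gavinsky et al. (2007), as explained by Gosset & Smolin (2019). The latter paper gives efficient descriptions of size $\widetilde O(\sqrt{p/\epsilon})$ at additive error $\sqrt\epsilon$. Its variance bound has the same two types of term as (7). Our upper bound is a matrix adaptation of this line of work and of random sign sketches (Kremer et al., 1999). The square root of $p$ is therefore known. What we add is the sharp joint dependence on actions, features and accuracy, and the separation from plug-in heads.

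**Lower-bound tools.** Using hypercontractivity to control a short message follows Gavinsky et al. (2007). Dividing information among coordinates is standard (Bar-Yossef et al., 2004), as are truncated second moments for spiked matrices (Perry et al., 2018). Lemma 3 combines these tools while keeping two separate information budgets and the entropy $k$ of the answer. The factor $k$ produces the additional $\sqrt m$, and the unequal budgets produce the dependence on $r$.

**Other communication models.** Regression bounds are known when parties hold additive shares of the design matrix (Kacham & Woodruff, 2022), or when one holds the design and the other the response (Montanaro & Shao, 2022). Here the compressor holds both, and only the weights are withheld. Han et al. (2026) study the bits needed for online control with unknown dynamics. Their setting includes feedback and learning over time, which our results do not address.
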